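\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Sharp Empirical Error Estimates for All Cuts of a Sparsified Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparsified graph is meant to preserve every cut. However, its largest relative error over all cuts is random, depends on a graph that may no longer be accessible, and is NP-hard to evaluate in general. We show that the quantiles of this error can be estimated within a factor $1+o(1)$ from the sampled edges alone, in polynomial time. The result holds for every sequence of connected weighted graphs, under edge-weight sampling and under exact or approximate effective-resistance sampling. The only condition on the sample size is that the expected error tends to zero. Under effective-resistance sampling, a single flow computation with random demands recovers the realized error within a factor $1+o(1)$. The proofs combine a Gaussian approximation for all cuts with a comparison theorem, which shows that giving the edges orientations does not change the error to first order, apart from the effect of a few light cuts.
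\end{abstract}

\section{INTRODUCTION}

Edge sampling replaces a large graph with a sparse one that has nearly the same cut values \cite{Karger99,BK,SS}. Algorithms for partitioning and flow problems then select cuts \emph{after} seeing the sparse graph. For this reason, their accuracy is governed by the largest error over all cuts, and a list of queries fixed in advance does not suffice. Worst-case bounds control this error, but they do not reveal its size for a given input. For example, under edge-weight sampling, Karger's bound \cite{Karger99} can overstate the necessary sample size by a factor of order $\log n$ on a graph with $n$ vertices.

Wang and Lopes \cite{WL} proposed to estimate sparsification error from the sampled edges by the bootstrap. They proved that this gives valid simultaneous confidence intervals for a prescribed set of cuts. Two obstacles separate their result from the set of all cuts. The first is statistical: for all cuts, their condition requires $N\gg n^{12}$ samples, whereas sparsifiers are useful when $N$ is close to $n\log n$. The second is computational: each bootstrap sample calls for a maximization over exponentially many cuts. Even when both graphs are known, finding the largest ratio of their cut values is the NP-hard sparsest cut problem \cite{MS}.

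This paper removes both obstacles. Our contributions are as follows. \textbf{(1)} For each of the three sampling schemes used in \cite{WL}, we give a polynomial-time estimate whose ratio to the true error quantile tends to one. This holds \emph{for all graphs, whenever the expected error tends to zero}. \textbf{(2)} Under effective-resistance sampling, we show that one flow computation estimates the realized error. \textbf{(3)} For arbitrary sampling probabilities, we give an explicit sample size at which the bootstrap over all cuts is consistent and flows give valid upper bounds.

\head{Preliminaries.} Let $G=(V,E,w)$ be a connected simple graph with $V=\{1,\dots,n\}$, $n\ge3$, positive weights $w_e$, and Laplacian $L$. Let $\cC$ be the set of non-constant vectors in $\{0,1\}^n$. For $e=\{i,j\}$ with $i<j$, put $\nabla_ex=x_i-x_j=\ip{\delta_e}{x}$. The value of the cut $x$ is $C(x)=\sum_e w_e|\nabla_ex|$. The effective resistance of $e$ is $R_e=\delta_e^\top L^+\delta_e$. Its connectivity $\lambda_e$ is the least value of a cut that separates its endpoints.

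Edges $e_1,\dots,e_N$ are drawn independently with probabilities $p_e>0$. Each draw of $e$ adds the weight $r_e=w_e/(Np_e)$ to the sparsified graph $\hat G$, whose weights and cut values are denoted by $\hat w$ and $\hat C(x)$. The two main schemes are
\[
\textbf{(EW)}\quad p_e\propto w_e,\qquad\qquad \textbf{(ER)}\quad p_e\ \ge\ \frac{w_eR_e}{Kn}\quad\text{for a constant }K .
\]
Since $\sum_ew_eR_e=n-1$, condition (ER) covers effective-resistance sampling and any constant-factor approximation of it.

\head{Problem setting.} The error of interest is
\[
\varepsilon\ =\ \max_{x\in\cC}\frac{|\hat C(x)-C(x)|}{C(x)},
\]
which is the least number for which $\hat G$ is a $(1\pm\varepsilon)$ cut sparsifier. Our goal is to estimate its $(1-\alpha)$-quantile $q_{1-\alpha}$ using only the pairs $(e_i,r_{e_i})$.

\head{Related work and novelty.} The closest work is \cite{WL}, which treats studentized errors of prescribed cuts. Bootstrap error estimates for the operator norm in sketching are developed in \cite{LEM} under spectral decay. The order of magnitude of $\varepsilon$ is studied in \cite{Karger99,BK,SS,FHHP}. Bounds of that kind appear here only as tools.

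Random signs have long been used to estimate uniform deviations up to constant factors \cite{Kol,BBL}. Likewise, removing absolute values by the contraction principle is a standard way to obtain upper bounds in $\ell_1$ sampling \cite{Tal,CP}. Our main technical result is a converse for graphs, with leading constant one. We also prove a Gaussian approximation for all cuts, which is similar in spirit to the spectral universality results of \cite{BvH}. Smooth maxima are a standard tool for such comparisons \cite{Chat,CCK}, and the nested form that we use comes from spin glass theory \cite{Ruelle,Guerra}. Other borrowed ideas are credited where they occur.

\head{Notation and terminology.} The empirical $a$-quantile of a list is written as $\textup{quantile}(\,\cdot\,;a)$. Absolute values of vectors are entrywise, and $\mathbf 1_e$ is a standard basis vector of $\R^E$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, which may depend on $K$ under (ER).

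\section{METHODS}

\subsection{From cuts to flows}

Let $\eta_1,\dots,\eta_N$ be independent uniform signs, and put $\xi^*=\sum_{i}\eta_ir_{e_i}\mathbf 1_{e_i}$. Define
\begin{equation}\label{eq:stats}
\varepsilon^*_{\rm cut}=\max_{x\in\cC}\frac{|\ip{\xi^*}{|\nabla x|}|}{\hat C(x)}
\qquad\text{and}\qquad
\varepsilon^*_{\rm flow}=\max_{x\in\cC}\frac{\ip{\xi^*}{\nabla x}}{\hat C(x)} .
\end{equation}
(All estimates are set to $\infty$ if $\hat G$ is disconnected.) The first quantity is the natural multiplier bootstrap sample of $\varepsilon$, but no efficient way to compute it exactly is apparent. The second has a numerator that is linear in $x$. By the max-flow min-cut theorem, it is the least congestion with which $\hat G$ can route the vertex demands $\sum_e\xi_e^*\delta_e$.

The two quantities need not have similar distributions. If $G$ consists of three clusters joined by very light edges, then three cuts determine the error. Their numerators are positively correlated in $\varepsilon^*_{\rm cut}$, but sum to zero in $\varepsilon^*_{\rm flow}$. We will show that, under (EW) and (ER), a few light cuts are the only source of such a discrepancy. Algorithm~1 locates them by greedy splitting, as in \cite{SV}, and evaluates them directly. It also adds a term $\tau$ to the denominator of the flow statistic, so that they do not affect it.

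\medskip
\noindent\textbf{Algorithm 1} (Quantile estimate for the error over all cuts)
\smallskip\hrule\smallskip
\noindent\textbf{Input:} The pairs $(e_i,r_{e_i})$, a number $\alpha\in(0,1)$, and integers $B\ge1$ and $2\le M<n$.

\noindent Start with the partition $\{V\}$, and \textbf{repeat $M$ times:}
\begin{itemize}
\item Among all cuts of the subgraphs of $\hat G$ induced by the current parts, find one of least value. Split the corresponding part along it.
\end{itemize}
Let $\hat k$ be the largest of the $M$ values found, and put $\tau=\hat k/\sqrt{\log M}$. Let $\hat\cA$ be the set of $x\in\cC$ that are constant on each final part.

\noindent\textbf{for $b=1,\dots,B$ in parallel do:}
\begin{itemize}
\item Generate $\xi^*$ with new signs, and compute
\[
T_b^*=\max\bigg\{\max_{x\in\hat\cA}\frac{|\ip{\xi^*}{|\nabla x|}|}{\hat C(x)},\ \ \max_{x\in\cC}\frac{\ip{\xi^*}{\nabla x}}{\hat C(x)+\tau}\bigg\}.
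\]
\end{itemize}
\textbf{Output:} $\hat q_{1-\alpha}=\textup{quantile}(T_1^*,\dots,T_B^*;1-\alpha)$.
\smallskip\hrule

\subsection{Computational efficiency}

The splitting step needs $O(M)$ global minimum cuts, each of which takes nearly linear time \cite{Karger00}. After the parts are contracted, the first maximum in $T_b^*$ costs $O(N+2^MM^2)$ operations. The second maximum lies in $[0,1]$. It is at most $t\ge0$ exactly when
\[
\min_{x\in\{0,1\}^n}\big\{t\,\hat C(x)-\ip{\xi^*}{\nabla x}\big\}\ \ge\ -t\tau,
\]
and this can be checked by one maximum flow computation. Bisection therefore gives accuracy $1/N$ with $O(\log N)$ flows. Such an error is negligible, since the proofs show that $q_{1-\alpha}$ is at least of order $N^{-1/2}$.

If the ratios of the numbers $r_{e_i}$ are polynomially bounded, as they always are under (EW), then the algorithm of \cite{CKL} applies after rounding. For $M=o(\log n)$, the total time is then $BN^{1+o(1)}$. The graph $G$ is never accessed.

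\section{THEORETICAL RESULTS}

\noindent\textbf{Setting for theoretical results.} We consider an arbitrary sequence of connected weighted graphs indexed by $n\to\infty$. The sampling probabilities and the integers $N$, $B$, $M$ may vary with $n$, while $\alpha\in(0,1)$ is fixed. We assume that $B\to\infty$, $M\to\infty$ and $M=o(\log n)$. The growth of $B$ and $M$ can be arbitrarily slow.

\head{Quantile estimates for all cuts.} The following is our main result.

\begin{theorem}\label{thm:main}
Suppose that (EW) or (ER) holds, and that $\E(\varepsilon)\to0$. Then, the output of Algorithm~1 satisfies
\[
\frac{\hat q_{1-\alpha}}{q_{1-\alpha}}\ \xrightarrow{\P}\ 1 .
\]
Moreover, let $q'_{1-\alpha}$ be the error quantile for any sequence of sample sizes $N'\ge N$, with the same sampling probabilities. Then, $\sqrt{N/N'}\,\hat q_{1-\alpha}/q'_{1-\alpha}\xrightarrow{\P}1$.
\end{theorem}

\noindent\textbf{Remarks.} The hypothesis says only that sparsification succeeds. Nothing is assumed about degrees, weights, spectra or the balance of cuts. Under (ER), the hypothesis is equivalent to $N/(n\log n)\to\infty$.

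For any fixed $\delta\in(0,1)$, put $\hat q=(1+\delta)\hat q_{1-\alpha}$. Then the intervals $[\hat C(x)/(1+\hat q),\,\hat C(x)/(1-\hat q)]$ cover all cut values simultaneously with probability at least $1-\alpha-o(1)$. With $1-\delta$ in place of $1+\delta$, the probability is at most $1-\alpha+o(1)$. We do not claim exact coverage at $\delta=0$.

The last statement of the theorem proves, for the error over all cuts, the extrapolation rule that was tested numerically for other error measures in \cite{WL}. Thus, one pilot sample determines the sample size needed for any smaller tolerance, up to a factor $1+o(1)$.

\head{Estimating the realized error.} Under (ER), neither the splitting step nor repeated bootstrap samples are needed.

\begin{theorem}\label{thm:one}
Suppose that (ER) holds and $N/(n\log n)\to\infty$. Then,
\[
\frac{\varepsilon^*_{\rm flow}}{\varepsilon}\ =\ 1+\mathcal O_{\P}\Big(\Big(\frac{n\log n}{N}\Big)^{1/4}+\frac1{(\log n)^{1/6}}\Big).
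\]
\end{theorem}

\head{Arbitrary sampling probabilities.} For any probabilities $p_e>0$, put $K_n=\max_e w_e/(np_e\lambda_e)$. Let $\hat q^{\,\rm cut}_a$ and $\hat q^{\,\rm flow}_a$ be the empirical $a$-quantiles of $B$ bootstrap samples of the statistics in \eqref{eq:stats}.

\begin{theorem}\label{thm:general}
If $N/(K_n^2\,n\log n)\to\infty$, then
\[
\hat q^{\,\rm cut}_{1-\alpha}=(1+o_{\P}(1))\,q_{1-\alpha}
\qquad\text{and}\qquad
\hat q^{\,\rm flow}_{1-\alpha/2}\ \ge\ (1-o_{\P}(1))\,q_{1-\alpha}.
\]
\end{theorem}

\noindent\textbf{Remarks.} The lower bound for flows comes from Slepian's inequality. The matching upper bound in Theorems~\ref{thm:main} and~\ref{thm:one} is the main difficulty. An interpolation shows that the gap between the two statistics comes from edges that two nearly optimal cuts cross in opposite directions. Given that one of these cuts is selected, the noise on such edges is biased in its direction. Both biases can be present only if the noise fluctuates substantially around its conditional mean. Log-concavity bounds this fluctuation by a Gaussian maximum involving only the edges of one cut, which is of smaller order than $\varepsilon$.

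\section{CONCLUSION}

For the standard sampling schemes, the sampled edges determine the quantiles of the error over all cuts to first order whenever sparsification succeeds, and flows compute them efficiently. Our results are asymptotic. The rate that we prove for the comparison between cuts and flows is slow, and we have not studied the method numerically. It also remains open to find sharp estimates when the error stays bounded away from zero, and to compute sharp estimates efficiently for arbitrary sampling probabilities.

\appendix
\section*{Supplementary material}

Appendix~\ref{app:not} fixes notation. Appendix~\ref{app:thms} derives the theorems from two propositions, which are proved in Appendices~\ref{app:gauss} and~\ref{app:sign}. Appendix~\ref{app:ent} contains three facts about cuts, whose proofs do not use the propositions. Appendix~\ref{app:back} states the results that we quote.

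\section{Notation and conventions in proofs}\label{app:not}

Put $Z_i=r_{e_i}\mathbf 1_{e_i}$, so that $\hat w=\sum_iZ_i$ and $\xi^*=\sum_i\eta_iZ_i$. Let $g\in\R^E$ have independent entries $g_e\sim N(0,w_er_e)$. Write $\partial x=\{e:\nabla_ex\ne0\}$, and let $H$ denote Shannon entropy in nats. For a nonempty family $\cA\subset\cC$ that is closed under $x\mapsto \mathbf 1-x$, define the unsigned and signed maxima, and the largest relative sample weight,
\[
U_\cA(\xi)=\max_{x\in\cA}\frac{|\ip{\xi}{|\nabla x|}|}{C(x)},\qquad
S_\cA(\xi)=\max_{x\in\cA}\frac{\ip{\xi}{\nabla x}}{C(x)},\qquad
\gamma_\cA=\max_{x\in\cA,\ e\in\partial x}\frac{r_e}{C(x)}.
\]
The subscript is omitted when $\cA=\cC$. Thus $\varepsilon=U(\hat w-w)$ and $\gamma=\max_er_e/\lambda_e$.

A \emph{window} is a number $c=2^j$, $j\in\mathbb Z$, such that $\cC_c=\{x:c/2<C(x)\le c\}$ is nonempty. We write $U_c$ and $S_c$ for the maxima over $\cC_c$. Each cut value lies in $[w_e,|E|w_e]$ for some $e$, and so there are at most $n^3$ windows. Also, define
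\[
m=\E U(g)\qquad\text{and}\qquad \cN(c)=\big|\{x\in\{0,1\}^n:C(x)\le c\}\big| .
\]

Under (EW), all $r_e$ have a common value $r$. In this case we put $u=r/m^2$ and $\nu=m^2$, and we note that a minimum cut gives $m\gtrsim\sqrt\gamma$. Otherwise, and always in Theorem~\ref{thm:general}, we put $\nu=\gamma\log n$. Under (ER), let $\kappa=Kn/N$, so that $r_eR_e\le\kappa$. Since $(\nabla_ex)^2\le R_eC(x)$, we have $\gamma\le\kappa$, and Lemma~\ref{lem:lower} gives $\kappa\log n\lesssim m^2$. Hence,
\begin{equation}\label{eq:nu}
\gamma\lesssim\nu\ \text{ in all cases},\qquad\text{and}\qquad \nu\lesssim m^2\ \text{ under (EW) and (ER)}.
\end{equation}

Let $f\in\{U_\cA,S_\cA\}$ and $\xi\in\{\hat w-w,\xi^*\}$. The function $f$ is a maximum of linear forms. Each form has variance at most $\gamma_\cA$ at $g$ and at $\xi$, and at $\xi$ it is a sum of centered i.i.d.\ terms bounded by $2\gamma_\cA$. Lemmas~\ref{lem:gaussfacts} and~\ref{lem:var} therefore give
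\begin{equation}\label{eq:var}
\var f(g)\le\gamma_\cA,\qquad \var f(\xi)\lesssim\gamma_\cA(1+\E f(\xi)).
\end{equation}
The processes $\ip{g}{|\nabla x|}$ and $\ip{g}{\nabla x}$ have equal variances, and the first has larger covariances. We apply Slepian's inequality to each of the two one-sided maxima that make up $U_\cA$. Since each has variance at most $\gamma_\cA$, this gives
\begin{equation}\label{eq:slep}
\E U_\cA(g)\le\E S_\cA(g)+\sqrt{\gamma_\cA},\qquad \P(U(g)>t)\le2\,\P(S(g)>t).
\end{equation}
In particular, $m\le2\,\E S(g)$.

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:one} and~\ref{thm:general}}\label{app:thms}

The theorems reduce to the following two propositions.

\begin{proposition}\label{prop:gauss}
Let the sampling probabilities and $N$ be arbitrary. Let $f\in\{U_\cA,S_\cA\}$, $\xi\in\{\hat w-w,\xi^*\}$, and $\mu=\max\{m,\E f(g)\}$. Then $\mu\lesssim\sqrt\nu$, and
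\[
\sup_{t\ge0}\big|\E\max\{f(\xi),t\}-\E\max\{f(g),t\}\big|\ \lesssim\ \sqrt{\nu\mu}+\nu+m/\sqrt n .
\]
\end{proposition}

\begin{proposition}\label{prop:sign}
(a) Under (EW), every window $c\ge2u$ satisfies
\[
|\E S_c(g)-\E U_c(g)|\lesssim m\,(\log(c/u))^{-1/6}.
\]
(b) Under (ER), we have $|\E S(g)-m|\lesssim m\,(\log n)^{-1/6}$.
\end{proposition}

We first convert Proposition~\ref{prop:gauss} into a statement about quantiles.

\begin{lemma}\label{lem:quant}
Suppose that $\nu=o(m)$. Then $m\to0$ and $\E(\varepsilon)\to0$. Fix $a\in(0,1)$ and $f\in\{U,S\}$. Let $\mu=\E f(g)$, and let $z_a$ be the $a$-quantile of $f(g)$.
\begin{itemize}
\item[(a)] The $a$-quantile of $f(\hat w-w)$ is $(1+o(1))z_a$.
\item[(b)] If a bootstrap statistic satisfies $T^*=f(\xi^*)+o_{\P}(\mu)$, then the empirical $a$-quantile of $B$ conditionally independent copies of $T^*$ is $(1+o_{\P}(1))z_a$.
\end{itemize}
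\end{lemma}

\begin{proof}
Proposition~\ref{prop:gauss} gives $m\lesssim\nu/m\to0$ and $\E(\varepsilon)=(1+o(1))m$. Since $\mu\ge m/2$, the error bound in that proposition is $o(\mu)$.

Let $\sigma^2$ be the largest variance of a linear form in $f(g)$, so that $\sigma\le\sqrt{\pi/2}\,\mu$. The variables $f(g)/\mu$ have mean one and bounded variance. By passing to subsequences, we may assume that they converge in law to some $\Lambda$. Lemma~\ref{lem:gaussfacts}(a) shows that the quantile function of $\Lambda$ is continuous on $(0,1)$. It is also positive, because for $\delta\le1/2$,
\[
\P(f(g)\le\delta\mu)\ \le\ \min\{\delta\mu/\sigma,\ 4\sigma^2/\mu^2\}\ \lesssim\ \delta^{2/3}.
\]
For a nonnegative variable $Y$, the convex function $t\mapsto\E\max\{Y,t\}$ has right derivative $\P(Y\le t)$. Pointwise convergence of these functions therefore implies convergence in law. By Proposition~\ref{prop:gauss}, $f(\hat w-w)/\mu$ converges in law to $\Lambda$, which proves (a).

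Next, fix $t\ge0$ and let $\Psi=\E(\max\{f(\xi^*),t\mu\}\,|\,Z_1,\dots,Z_N)$. Define $\Psi_i$ in the same way with the $i$th summand omitted. Jensen's inequality and the definition of $\gamma$ give $0\le\Psi-\Psi_i\le\gamma$. Evaluating each $\Psi_i$ at the maximizer for the full sum gives $\sum_i(\Psi-\Psi_i)\le\E(f(\xi^*)|Z_1,\dots,Z_N)$. This is the self-bounding property of Rademacher averages \cite[Ch.~3]{BLM}. The Efron--Stein inequality now yields $\var\Psi\le\gamma\,\E f(\xi^*)=o(\mu^2)$. Hence $\Psi/\mu\to\E\max\{\Lambda,t\}$ in probability.

It follows that the conditional law of $f(\xi^*)/\mu$ converges weakly in probability to that of $\Lambda$. The same is then true of $T^*/\mu$, and of the empirical law of $B\to\infty$ copies. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Here $\nu=K_nn\log n/N$, and Lemma~\ref{lem:lower} gives $\nu/m\lesssim K_n\sqrt{n\log n/N}\to0$. Since $\varepsilon\to0$ in probability, $\varepsilon^*_{\rm cut}=(1+o_{\P}(1))U(\xi^*)$ and $\varepsilon^*_{\rm flow}=(1+o_{\P}(1))S(\xi^*)$. Both claims follow from Lemma~\ref{lem:quant} and the second inequality in \eqref{eq:slep}.
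\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Lemma~\ref{lem:lower} and Proposition~\ref{prop:gauss} give $m\asymp\sqrt{n\log n/N}\to0$. By \eqref{eq:nu} and the two propositions, the means of $\varepsilon$, $U(\xi^*)$ and $S(\xi^*)$ are all $m(1+O(\sqrt m+(\log n)^{-1/6}))$. By \eqref{eq:var}, their standard deviations are $O(\sqrt\kappa)=O(m/\sqrt{\log n})$. Therefore,
\begin{equation}\label{eq:ERconc}
\varepsilon,\ U(\xi^*),\ S(\xi^*)\ =\ m\big(1+\mathcal O_{\P}(\sqrt m+(\log n)^{-1/6})\big).
\end{equation}
Finally, $\varepsilon^*_{\rm flow}=(1+O(\varepsilon))S(\xi^*)$ when $\varepsilon\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $m\to0$. By \eqref{eq:nu} and Proposition~\ref{prop:gauss}, there is a constant $\delta_0>0$ such that $\E(\varepsilon)\ge m/2$ whenever $m\le\delta_0$ and $n$ is large. This holds for every sample size. If $m>\delta_0$, choose an integer $J$ with $m/\sqrt J\in[\delta_0/2,\delta_0]$. Multiplying $N$ by $J$ replaces $m$ with $m/\sqrt J$, and by convexity it does not increase $\E(\varepsilon)$. Thus $\E(\varepsilon)\ge\min\{m/2,\delta_0/4\}$ in all cases. Consequently $m\to0$ and $\nu=o(m)$.

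By Lemma~\ref{lem:quant}, the first claim follows once we show that a sample $T^*$ from Algorithm~1 satisfies
\begin{equation}\label{eq:goal}
T^*=U(\xi^*)+o_{\P}(m).
\end{equation}
The second claim then follows from Lemma~\ref{lem:quant}(a) at sample size $N'$, because the quantiles of $U(g)$ are exactly proportional to $N^{-1/2}$.

We work on the event $\varepsilon\le1/2$, and use two properties of the splitting step.
\begin{itemize}
\item[(i)] If $\hat C(x)<\hat k$, then $x\in\hat\cA$. Indeed, when the value $\hat k$ was found, no part had a lighter cut, and the final partition refines the partition at that time.
\item[(ii)] At least $M/2$ parts have boundary weight at most $4\hat k$ in $\hat G$. Indeed, the $M+1$ boundary weights sum to at most $2M\hat k$.
\end{itemize}

\emph{The case (ER).} Lemma~\ref{lem:lower} shows that $N/(n\log n)\to\infty$, so \eqref{eq:ERconc} holds. It gives $T^*\le m+o_{\P}(m)$. For $x\notin\hat\cA$, property (i) gives $\hat C(x)+\tau\le(1+o_{\P}(1))C(x)$, uniformly in $x$. Conditionally on the sample, $S_{\hat\cA}(\xi^*)$ is a maximum of at most $2^{M+1}$ Rademacher sums, each with variance at most $2\gamma$. It is therefore $\mathcal O_{\P}(\sqrt{\gamma M})=o_{\P}(m)$. So, with probability tending to one, $S(\xi^*)$ is attained outside $\hat\cA$. This gives $T^*\ge m-o_{\P}(m)$, and \eqref{eq:goal} follows.

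\emph{The case (EW).} Property (ii) gives $\cN(8\hat k)\ge M/2$. By Lemma~\ref{lem:count}, for large $n$ we have $\hat k\gtrsim u\log M$ and $\tau\gtrsim u\sqrt{\log M}$. Put $A=(\log M)^{1/4}$. The two propositions give $|\E S_c(\xi^*)-\E U_c(\xi^*)|=o(m)$, uniformly over windows $c\ge Au$. By \eqref{eq:var}, the standard deviations of these variables are $O(\sqrt{r/c})=O(m\sqrt{u/c})$, and their sum over such windows is $O(m/\sqrt A)$. Hence,
\begin{equation}\label{eq:windows}
\max_{c\ge Au}|S_c(\xi^*)-U_c(\xi^*)|=o_{\P}(m).
\end{equation}
Windows $c<Au$ contribute at most $S(\xi^*)Au/\tau=o_{\P}(m)$ to the second maximum in $T^*$, since $\E S(\xi^*)\lesssim m$. Together with \eqref{eq:windows}, this gives $T^*\le U(\xi^*)+o_{\P}(m)$.

Conversely, if $c\le\hat k/2$, then $\cC_c\subset\hat\cA$ by (i). If $c>\hat k/2$, then $\tau\le4C(x)/\sqrt{\log M}$ for $x\in\cC_c$. Thus,
\[
T^*\ \ge\ (1-o_{\P}(1))\max\Big\{\max_{c\le\hat k/2}U_c(\xi^*),\ \max_{c>\hat k/2}S_c(\xi^*)\Big\},
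\]
where an empty maximum is zero. Since $\hat k/2\ge Au$ for large $n$, another use of \eqref{eq:windows} proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

\subsection{Nested smooth maxima}

A \emph{schedule} on a finite set $\Omega$ is a family of partitions $(\cF_\beta)_{\beta\ge0}$. It is trivial at $\beta_0=0$, is refined at times $0<\beta_1<\dots<\beta_J$, and consists of singletons from time $\beta_J$ onward. We write $\cF_\beta(\omega)$ for the block containing $\omega$. Given $h:\Omega\to\R$, put $h_J=h$. On each block $P$ of $\cF_{\beta_{j-1}}$, define
\[
h_{j-1}(P)=\frac1{\beta_j}\log\sum_{P'\in\cF_{\beta_j},\ P'\subset P}e^{\beta_jh_j(P')}.
\]
Let $F(h)=h_0$. Let $\pi=\pi_h$ be the probability measure with $\pi(P'|P)=e^{\beta_j(h_j(P')-h_{j-1}(P))}$. For $a:\Omega\to\R$, let $D_a$ denote differentiation with respect to $h$ in the direction $a$.

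\begin{lemma}\label{lem:soft}
(a) We have $F(h)=\max_\rho\{\E_\rho h+\int_0^\infty H_\rho(\cF_\beta)\beta^{-2}d\beta\}$, where $\rho$ ranges over probability measures on $\Omega$.

(b) For each $\omega$, the function $h\mapsto\log\pi_h(\omega)$ is concave.

(c) We have $D_aF=\E_\pi a$, as well as
\[
D_a\log\pi=\int_0^\infty\big(a-\E_\pi(a|\cF_\beta)\big)d\beta,\qquad
D_a^2F=\int_0^\infty\E_\pi\var_\pi(a|\cF_\beta)\,d\beta .
\]
\end{lemma}

\begin{proof}
The integral in (a) equals $\sum_j\beta_j^{-1}H_\rho(\cF_{\beta_j}|\cF_{\beta_{j-1}})$, so (a) is the Gibbs variational formula applied at each level. Backward induction shows that $h_j$ is convex in $h$, and that $D_ah_j=\E_\pi(a|\cF_{\beta_j})$. Summation by parts gives
\[
\log\pi=\sum_j\beta_j(h_j-h_{j-1})=\sum_j(\beta_j-\beta_{j-1})(h-h_{j-1}).
\]
This proves (b) and the formula for $D_a\log\pi$. Lastly, $D_a^2F=\E_\pi(a\,D_a\log\pi)$.
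\end{proof}

Now let $\Omega$ consist of a point $0$ and three copies of $\cC$, called \emph{types}. Assign a vector $a(\omega)\in\R^E$ to each point. It is zero at the point $0$, and it equals $|\nabla x|/C(x)$, $-|\nabla x|/C(x)$ and $\nabla x/C(x)$ on the three copies. Then $\sum_ew_e|a_e|\le1$ and $r_e|a_e|\le\gamma$. Below, $\operatorname{osc}_P$ denotes the maximum minus the minimum over $P$.

\begin{lemma}\label{lem:sched}
There is a schedule on $\Omega$ such that, for all $e$, $\omega$ and $\rho$,
\[
\int_0^\infty\operatorname{osc}_{\cF_\beta(\omega)}(r_ea_e)\,d\beta\le8
\qquad\text{and}\qquad
\int_0^\infty H_\rho(\cF_\beta)\beta^{-2}d\beta\lesssim\nu .
\]
\end{lemma}

\begin{proof}
We describe a schedule by the information revealed at each time. Nothing is revealed before time $1/\gamma$, and this period contributes at most $2$ to the first integral. At time $1/\gamma$, reveal whether $\omega=0$, and if not, reveal its type.

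\emph{The case $\nu=\gamma\log n$.} At time $1/\gamma$, also reveal the window $c$ of $x$. At time $2^{i/2}/\gamma$, $i\ge1$, reveal the $i$th binary digit after the point of $c/C(x)\in[1,2)$. For each edge with $\lambda_e\le c$, reveal $\nabla_ex$ at time $c/r_e\ge1/\gamma$. The remaining edges have $\nabla_ex=0$.

Until $\nabla_ex$ is revealed, the oscillation of $r_ea_e$ is at most $4r_e/c$, which contributes at most $4$. Afterwards it is at most $\gamma2^{-i}$ for $2^{i/2}\le\gamma\beta<2^{(i+1)/2}$, which contributes at most $\sqrt2$ in total. In the second integral, the type and window contribute $O(\gamma\log n)$, and the digits contribute $O(\gamma)$. Conditionally on $c$, the edges contribute at most $c^{-1}\int_0^\infty H(\nabla_ex:r_e\ge k)\,dk$. This is $O(\gamma\log n)$ by \eqref{eq:entr}.

\emph{The case (EW), with $\nu=m^2$.} Let $\lambda=r/\gamma$ be the minimum cut value, and put $j=\lfloor\log_2(C(x)/\lambda)\rfloor$. At time $2^{i/2}/\gamma$, $i\ge0$, reveal whether $j=i$. At time $2^j/\gamma$, reveal $x$.

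For $i<j$ and $2^{i/2}\le\gamma\beta<2^{(i+1)/2}$, the oscillation is at most $\gamma2^{-i}$. For $2^{j/2}\le\gamma\beta<2^j$, it is at most $2\gamma2^{-j}$. The first integral is therefore at most $4+\sqrt2$. By the chain rule and Lemma~\ref{lem:count}, the second is at most
\[
O(\gamma)+\max_j\gamma2^{-j}\log\cN(2^{j+1}\lambda)\ \lesssim\ \gamma+\gamma\lambda/u\ \lesssim\ m^2. \qedhere
\]
\end{proof}

\subsection{Gaussian approximation}

Restrict the schedule to the point $0$ and the points that represent the linear forms in $f$. Multiply all of its times by $\theta>0$. Let $\Phi(\xi)=F(h)$, where $h(0)=t$ and $h(\omega)=\ip{\xi}{a(\omega)}$ otherwise. This is a smooth convex function with bounded first and second derivatives. Lemmas~\ref{lem:soft} and~\ref{lem:sched} give
\begin{equation}\label{eq:approx}
0\le\Phi-\max\{f,t\}\lesssim\nu/\theta,\qquad |r_e\,\partial_e\log\pi|\le8\theta .
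\end{equation}
Since $\partial_e^2\Phi=\E_\pi(a_e\,\partial_e\log\pi)$, we have $\sum_ew_er_e\partial_e^2\Phi\le8\theta$. For $t=0$, the heat equation then gives $\E f(g)\le\Phi(0)+4\theta\lesssim\nu/\theta+\theta$. Taking $\theta=\sqrt\nu$, for both $f$ and $U$, proves that $\mu\lesssim\sqrt\nu$.

By \eqref{eq:approx}, changing $\xi_e$ by at most $r_e$ changes every value of $\pi$ by a factor in $[e^{-8\theta},e^{8\theta}]$. The quantity $\E_\pi\var_\pi(a_e|\cF_\beta)$ is the minimum of $\E_\pi(a_e-\varphi)^2$ over $\cF_\beta$-measurable $\varphi$. Hence $\partial_e^2\Phi$ changes by a factor in the same interval.

Let $\Pi_s$ be an independent Poisson process of rate $N$, and extend $(Z_i,\eta_i)$ to an infinite i.i.d.\ sequence. According to the choice of $\xi$, put
\[
\zeta_s=\sum_{i\le\Pi_s}Z_i-sw\qquad\text{or}\qquad\zeta_s=\sum_{i\le\Pi_s}\eta_iZ_i .
\]
With $\eta=1$ in the first case and $\eta$ a uniform sign in the second, the generator of $\zeta$ is
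\[
\mathcal G\Phi(y)=\sum_eNp_e\,\E\big(\Phi(y+\eta r_e\mathbf 1_e)-\Phi(y)-\eta r_e\partial_e\Phi(y)\big).
\]
Since $Np_er_e^2=w_er_e$, Taylor's theorem shows that $\mathcal G\Phi$ lies between $e^{-8\theta}$ and $e^{8\theta}$ times $\frac12\sum_ew_er_e\partial_e^2\Phi$. For $g$ independent of $\zeta$, the function $v\mapsto\E\Phi(\zeta_v+e^{4\theta}\sqrt{s-v}\,g)$ is thus nonincreasing on $[0,s]$. With $e^{-4\theta}$ in place of $e^{4\theta}$, it is nondecreasing. Therefore,
\begin{equation}\label{eq:sandwich}
\E\Phi(e^{-4\theta}\sqrt s\,g)\ \le\ \E\Phi(\zeta_s)\ \le\ \E\Phi(e^{4\theta}\sqrt s\,g).
\end{equation}
Take $s=1$ and $\theta=\min\{1,\sqrt{\nu/\mu}\}$. With \eqref{eq:approx}, this gives
\[
\big|\E\max\{f(\zeta_1),t\}-\E\max\{f(g),t\}\big|\ \lesssim\ \theta\mu+\nu/\theta\ \lesssim\ \sqrt{\nu\mu}+\nu .
\]

It remains to replace $\zeta_1$ with $\xi$. The function $\psi(j)=\E U(Z_1+\dots+Z_j)$ is nondecreasing and subadditive. Since $|f(y)-f(y')|\le U(|y-y'|)$, we have $\E|f(\zeta_1)-f(\xi)|\le\E\psi(|\Pi_1-N|)$. Put $j_0=\lceil\sqrt N\rceil$ and $s=j_0/N$. Then $\E|\Pi_1-N|\le j_0$ and $\P(\Pi_s\ge j_0)\ge1/2$, so
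\[
\E\psi(|\Pi_1-N|)\ \le\ 2\psi(j_0)\ \le\ 4\,\E\psi(\Pi_s)\ \le\ 4s+4\,\E U(\zeta_s)\ \lesssim\ N^{-1/2}+N^{-1/4}m+\nu .
\]
The last step uses \eqref{eq:sandwich} with $f=U$, $t=0$ and $\theta=1$. Lemma~\ref{lem:lower} gives $N^{-1/2}\lesssim m/\sqrt n$. Together with $m\lesssim\sqrt\nu$, it also gives $N^{-1/4}m\lesssim\sqrt{\nu m}$. This completes the proof. \qed

\section{Proof of Proposition~\ref{prop:sign}}\label{app:sign}

The main step is a comparison within one window.

\begin{lemma}\label{lem:window}
Fix a window $c$ and a set $E'\subset E$. Let $g'$ be obtained from $g$ by setting the entries outside $E'$ to zero. Then, for all $t\ge0$,
\[
\E\big(S_c(g')-t-\Delta\big)_+\ \le\ 2\,\E\big(U_c(g')-t\big)_++\delta\Delta .
\]
Under (EW) with $c\ge2u$, this holds with $\delta=u/c$ and $\Delta\lesssim m(\log(c/u))^{-1/6}$. Under (ER), it holds with $\delta=n^{-8}$ and a number $\Delta\lesssim\sqrt\kappa\,(\log n)^{1/3}$ that does not depend on $c$ or $E'$.
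\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
In both parts, the lower bound on the signed maximum follows from \eqref{eq:slep}. For the upper bound in (a), apply the lemma with $E'=E$ and $t=\E U_c(g)$, and use $\var U_c(g)\le2r/c=2m^2u/c$.

For (b), let $g^c$ be the restriction of $g$ to $E_c=\{e:w_e>cn^{-8},\ \lambda_e\le c\}$. An edge of a cut in $\cC_c$ that lies outside $E_c$ has $w_er_e\le\gamma c^2n^{-8}$. So, for all $c$ at once, replacing $g$ with $g^c$ changes $U_c$ and $S_c$ by at most $\sqrt\gamma\,n^{-2}\max_e|g_e|/\sqrt{w_er_e}$. This bound has mean $O(\sqrt\gamma)$. In particular, $U'=\max_cU_c(g^c)$ satisfies $\E U'\le m+O(\sqrt\gamma)$.

Divide the windows into $\ell=\lceil8\log_2n\rceil$ classes according to $\log_2c$ modulo $\ell$. Since $w_e\le\lambda_e$, the sets $E_c$ within one class are disjoint, and the corresponding variables $U_c(g^c)$ are independent. Whenever $\P(U'>s)\le1/2$, it follows that
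\[
\sum_c\P(U_c(g^c)>s)\ \le\ -\ell\log\P(U'\le s)\ \le\ 2\ell\,\P(U'>s).
\]
Put $t=\E U'+\sqrt{2\gamma\log(2\ell)}$. Integrating over $s\ge t$ and using Gaussian concentration gives $\sum_c\E(U_c(g^c)-t)_+\lesssim\sqrt\gamma$. Since there are at most $n^3$ windows, Lemma~\ref{lem:window} yields
\[
\E S(g)\ \le\ t+\Delta+\sum_c\E\big(S_c(g^c)-t-\Delta\big)_++O(\sqrt\gamma)\ \le\ m+O\big(\sqrt\kappa\,(\log n)^{1/3}\big).
\]
The claim follows from $\kappa\log n\lesssim m^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
We write $g$ for $g'$, and sums over the index $e$ are restricted to $E'$. Let $\Omega=\cC_c\cup\{0\}$, where $0$ is the zero vector. Fix $\theta>0$, and use the schedule that reveals $\nabla_ex$ at time $\beta_e=\theta/r_e$, for every $e\in E$. For each probability measure $\rho$ on $\Omega$,
\begin{equation}\label{eq:cost}
\int_0^\infty H_\rho(\cF_\beta)\frac{d\beta}{\beta^2}
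=\frac1\theta\int_0^\infty H_\rho(\nabla_ex:r_e\ge k)\,dk
\ \le\ \frac{\bar\nu}\theta\big(\E_\rho C(x)+\delta c\big).
\end{equation}
Under (ER), this holds with $\bar\nu=20\kappa\log n$, by \eqref{eq:entr}. Under (EW), it holds with $\bar\nu\asymp m^2$, by Lemma~\ref{lem:count} and the bound $H_\rho(x)\le\log2+\rho(x\ne0)\log\cN(c)$.

\head{Step 1: Interpolation.} Let $\tilde g$ be an independent copy of $g$. For a function $t(s)$ to be chosen below, put
\[
h^s(x)=\sqrt s\,\ip{g}{\nabla x}+\sqrt{1-s}\,\ip{\tilde g}{|\nabla x|}-t(s)C(x).
\]
Fix $s\in(0,1)$. Given $(g,\tilde g)$, draw $x$ from $\pi=\pi_{h^s}$, and then draw $x^\beta$ from $\pi$ conditioned on the block $\cF_\beta(x)$. The pair $(x,x^\beta)$ is exchangeable given $(g,\tilde g)$. Define
\[
O_e^\beta=1\{\nabla_ex\,\nabla_ex^\beta=-1\},\qquad
q_e(x)=\frac1{\beta_e}\int_0^{\beta_e}\E(O_e^\beta\,|\,x)\,d\beta .
\]
Note that $O_e^\beta=0$ for $\beta\ge\beta_e$, and that $q_e(x)=0$ for $e\notin\partial x$. Also,
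\[
\E\var_\pi(\nabla_ex\,|\,\cF_\beta)-\E\var_\pi(|\nabla_ex|\,|\,\cF_\beta)=2\,\E O_e^\beta .
\]
Gaussian integration by parts and Lemma~\ref{lem:soft}(c) therefore give
\begin{equation}\label{eq:deriv}
\frac d{ds}\E F(h^s)=\theta\,\E\sum_ew_eq_e(x)-t'(s)\,\E C(x).
\end{equation}

\head{Step 2: The conditional mean of the noise.} Let $\mu_e(x)=\E(g_e|x)$. For a fixed point $y$, we have $\mu_e(y)=\E(g_e\pi(y))/\E\pi(y)$. Integration by parts and the formula for $D_a\log\pi$ give
\[
\mu_e(x)=\sqrt s\,w_er_e\int_0^\infty\E(\nabla_ex-\nabla_ex^\beta\,|\,x)\,d\beta .
\]
Since $\nabla_ex\,(\nabla_ex-\nabla_ex^\beta)\ge2O_e^\beta$, we obtain $\mu_e(x)\nabla_ex\ge2\sqrt s\,\theta w_eq_e(x)$. Define
\[
W=\E\sum_e\mu_e(x)\,\nabla_ex\;q_e(x).
\]
Then $2\sqrt s\,\theta\,\E\sum_ew_eq_e(x)^2\le W$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\theta\,\E\sum_ew_eq_e(x)\ \le\ s^{-1/4}\sqrt{\theta\,W\,\E C(x)/2}.
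\end{equation}

\head{Step 3: Reduction to the edges of one cut.} Let $\phi(y)=\operatorname{sign}(y)(|y|-1)_+$. This function is 1-Lipschitz, and $\phi(\nabla_e(x^\beta-x))=-\nabla_ex\,O_e^\beta$. Since $\phi$ is odd, exchangeability gives $\E(g_e\,\phi(\nabla_e(x^\beta-x)))=0$. Hence,
\[
W=\int_0^\infty\E\sum_{e\in\partial x:\ \beta_e>\beta}\frac{g_e-\mu_e(x)}{\beta_e}\,\phi(\nabla_e(x^\beta-x))\,d\beta .
\]
Let $Q_\beta$ be any deterministic penalty function. Add and subtract $Q_\beta(x^\beta-x)$, and then maximize over the possible values of $x^\beta$. For fixed $x$, the resulting maximum is a convex function of $g-\mu(x)$. By Lemma~\ref{lem:soft}(b), the conditional law of $(g,\tilde g)$ given $x$ has a log-concave density with respect to its Gaussian law. Lemma~\ref{lem:harge} thus allows us to replace $g-\mu(x)$ with a copy $\bar g$ of $g$ that is independent of $x$. Next, the Sudakov--Fernique inequality allows us to remove $\phi$. We conclude that
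\begin{equation}\label{eq:W}
W\le\int_0^\infty\!\E Q_\beta(x^\beta-x)\,d\beta
+\int_0^\infty\!\E\max_{x'\in\cF_\beta(x)}\bigg\{\sum_{e\in\partial x:\ \beta_e>\beta}\frac{\bar g_e\nabla_e(x'-x)}{\beta_e}-Q_\beta(x'-x)\bigg\}d\beta .
\end{equation}
In the next two steps, we show that
\begin{equation}\label{eq:local}
W\le\varrho\,\E C(x),\qquad\text{where }\ \varrho=2\sqrt\kappa\ \text{ under (ER), and }\ \varrho\asymp\frac m{\sqrt{\log(c/u)}}\ \text{ under (EW)}.
\end{equation}

\head{Step 4: The case (ER).} Put $b_e=(L^+)^{1/2}\delta_e$. Then $\nabla_ey=\ip{b_e}{L^{1/2}y}$ and $\|b_e\|_2^2=R_e$. Order all edges of $E$ by increasing $\beta_e$, and apply the Gram--Schmidt procedure to the vectors $b_e$. This gives orthogonal vectors $(v_f)_{f\in E}$, each of length one or zero. If $x'\in\cF_\beta(x)$, then $L^{1/2}(x'-x)$ is orthogonal to every $v_f$ with $\beta_f\le\beta$. Choose
\[
Q_\beta(y)=\frac{\sqrt\kappa}4\sum_{f:\ \beta_f>\beta}\frac{\ip{v_f}{L^{1/2}y}^2}{\beta_f}.
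\]
Since $x^\beta$ has the same law as $x$, and $\|L^{1/2}x\|_2^2=C(x)$, the first integral in \eqref{eq:W} is at most $\sqrt\kappa\,\E C(x)$.

For the second integral, maximize freely over the coordinates $\ip{v_f}{L^{1/2}(x'-x)}$ with $\beta_f>\beta$. Note that $\ip{v_f}{b_e}=0$ when $\beta_f>\beta_e$. Given $x$, the expected maximum is thus at most
\[
\frac1{\sqrt\kappa}\sum_f\beta_f\sum_{e\in\partial x:\ \beta_e>\beta}\frac{w_er_e\ip{v_f}{b_e}^2}{\beta_e^2}
\ \le\ \frac1{\sqrt\kappa}\sum_{e\in\partial x:\ \beta_e>\beta}\frac{w_er_eR_e}{\beta_e}.
\]
Since $r_eR_e\le\kappa$, the integral over $\beta$ is at most $\sqrt\kappa\,C(x)$. This proves \eqref{eq:local}.

\head{Step 5: The case (EW).} Take $Q_\beta=0$. All $\beta_e$ are equal, and $\P(x\ne0)\le2\,\E C(x)/c$. It is therefore enough to show that each fixed edge set $D$ of weight at most $c$ satisfies
\begin{equation}\label{eq:D}
\E\max_{x'\in\Omega}\sum_{e\in D}\bar g_e\nabla_ex'\ \lesssim\ \frac{mc}{\sqrt{\log(c/u)}} .
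\end{equation}
By Lemma~\ref{lem:count}, we may choose $k\asymp u\log(c/u)$ with $\cN(4k)\le2\sqrt{c/u}$. Following \cite{BK}, start with $\{V\}$ and keep splitting parts along cuts of their induced subgraphs that have value less than $k$. If this ends with $P$ parts, then the total weight between parts is at most $kP$. At least half of the parts have boundary weight at most $4k$, so $P\le2\cN(4k)\le4\sqrt{c/u}$. The edges between parts thus contribute at most
\[
\sqrt{2rkP\log\cN(c)}\ \lesssim\ mc\,(u/c)^{1/4}\sqrt{\log(c/u)}
\]
to \eqref{eq:D}, which is within the required bound.

For the other edges, use Lemma~\ref{lem:graphs}(b) to choose a random spanning tree in each part. List the vertices of the part as $i_1,\dots,i_l$ in depth-first order. Put $y_j=x'_{i_j}-x'_{i_1}$ and $y_{l+1}=y_l$. Call $j$ a \emph{switch} if $y_{j+1}\ne y_j$. The number of switches is at most twice the number of tree edges in $\partial x'$. Summed over parts and averaged over trees, it is at most $4c/k$.

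The edges of $D$ inside this part contribute $\sum_j(d_j'-d_j'')y_j$. Here $d'_j$ and $d''_j$ are the sums of $\bar g_e$ over those edges whose first and second endpoint, respectively, is $i_j$. Each of the sequences $d=d'$ and $d=-d''$ has independent centered entries. We apply online gradient ascent \cite{Zin} to each. Put $\sigma=\sqrt{rk}$ and $\hat y_1=0$, and let $\hat y_{j+1}$ be the point of $[-1,1]$ nearest to $\hat y_j+d_j/\sigma$. Then,
\[
(\hat y_{j+1}-y_{j+1})^2\le(\hat y_j-y_j)^2-\frac{2d_j(y_j-\hat y_j)}\sigma+\frac{d_j^2}{\sigma^2}+3\cdot1\{y_{j+1}\ne y_j\}.
\]
Summing over $j$ gives
\[
\sum_jd_jy_j\ \le\ \sum_jd_j\hat y_j+\frac1{2\sigma}\sum_jd_j^2+\frac{3\sigma}2\,\#\{\text{switches}\}.
\]
The first two terms do not depend on $x'$, and the first has mean zero. Now sum over both sequences and all parts, average over trees, and then maximize over $x'$. The expected maximum is at most $rc/\sigma+12\sigma c/k=13c\sqrt{r/k}$. This proves \eqref{eq:D}.

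\head{Step 6: Conclusion.} Choose $t(s)=t+\bar\nu/\theta+s^{3/4}\sqrt{\theta\varrho}$. By \eqref{eq:CS} and \eqref{eq:local}, the derivative in \eqref{eq:deriv} is nonpositive, because $3/4>1/\sqrt2$. Take $\theta=\bar\nu^{2/3}\varrho^{-1/3}$ and $\Delta=2(\bar\nu\varrho)^{1/3}$, so that $t(1)=t+\Delta$ and $\bar\nu/\theta=\Delta/2$. Lemma~\ref{lem:soft}(a) and \eqref{eq:cost} now give
\[
\frac c2\,\E\big(S_c(g)-t-\Delta\big)_+\ \le\ \E F(h^1)\ \le\ \E F(h^0)\ \le\ c\,\E\big(U_c(g)-t\big)_++\frac{\delta c\Delta}2 .
\]
The stated bounds on $\Delta$ follow from the values of $\bar\nu$ and $\varrho$.
\end{proof}

\section{Entropy of cuts}\label{app:ent}

\begin{lemma}\label{lem:lower}
For all sampling probabilities, $m\gtrsim\sqrt{n\log n/N}$.
\end{lemma}

\begin{proof}
Let $X_i=\sum_{e\ni i}g_e$ and $s_i^2=\var X_i$. At least $n/2$ vertices satisfy $\sum_{e\ni i}p_e\le4/n$. For these vertices, the Cauchy--Schwarz inequality gives $s_i\ge\frac12\sqrt{n/N}\sum_{e\ni i}w_e$. Every edge has two endpoints, so the correlation matrix of $(X_i)$ has operator norm at most $2$. Each row therefore has at most $16$ entries above $1/2$. We can thus select at least $n/32$ of these vertices with pairwise correlations at most $1/2$. Sudakov's minoration, applied to the variables $X_i/s_i$, proves the claim for $n\ge64$. For smaller $n$, one vertex suffices.
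\end{proof}

\begin{lemma}\label{lem:count}
Under (EW), we have $\log(\cN(c)/2)\lesssim c/u$ for all $c>0$.
\end{lemma}

\begin{proof}
Let $\oplus$ denote addition modulo two. The difference $\ip{g}{|\nabla x|}-\ip{g}{|\nabla x'|}$ has variance $rC(x\oplus x')$. Take a maximal subset of $\{x:C(x)\le c\}$ in which $C(x\oplus x')>c/2$ for all distinct pairs, and let $P$ be its size. Sudakov's minoration gives $\sqrt{rc\log P}\lesssim cm$, and so $\log P\lesssim c/u$. Maximality gives $\cN(c)\le P\,\cN(c/2)$. Iterate this bound until the argument falls below the minimum cut value, where $\cN=2$.
\end{proof}

The last lemma is an entropy counterpart of the cut-counting theorem in \cite{FHHP}, whose proof also uses splitting-off.

\begin{lemma}\label{lem:entropy}
Every random vector $x\in\{0,1\}^n$ satisfies
\[
\int_0^\infty H(\nabla_ex:\lambda_e\ge k)\,dk\ \le\ 2\sum_ew_eH(\nabla_ex).
\]
If $C(x)\le c$ almost surely, then
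\begin{equation}\label{eq:entr}
\int_0^\infty H(\nabla_ex:r_e\ge k)\,dk\ \le\ 20\gamma\log n\,\big(\E C(x)+cn^{-8}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde x$ be obtained by adding one independent uniform element of $\mathbb Z/3\mathbb Z$ to all entries of $x$. For nonempty $A\subset V$, put
\[
h(A)=H(x_i-x_j:i,j\in A)=H(\tilde x_A)-\log3 .
\]
Let $\mathcal P_k$ be the partition of $V$ into classes of vertices that no cut of value less than $k$ separates. By subadditivity of entropy, it is enough to prove that
\[
I(G):=\int_0^\infty\sum_{A\in\mathcal P_k}h(A)\,dk\ \le\ 2\sum_ew_eh(e).
\]
By continuity and scaling, we may assume that $G$ is a connected multigraph with unit weights and even degrees. We use induction on the number of vertices, the case of one vertex being trivial.

Let $d(A)$ be the number of edges leaving $A$. Put $A_0=V$, and let $A_{j+1}$ minimize $d$ among the nonempty proper subsets of $A_j$. This process ends at some $A_l=\{v\}$. The numbers $k_j=d(A_j)$ are nondecreasing, and $k_0=0$. We need two facts for $j<l$.

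First, any set $Y$ that splits $A_j$ has $d(Y)\ge k_{j+1}$. This is clear for $j=0$. For $j\ge1$, we may complement $Y$ if necessary so that it misses a vertex of $A_{j-1}\setminus A_j$. Then $Y\cup A_j$ splits $A_{j-1}$. Induction on $j$ and submodularity give
\[
d(Y)\ \ge\ d(Y\cap A_j)+d(Y\cup A_j)-k_j\ \ge\ k_{j+1}.
\]
Thus, the class of $v$ in $\mathcal P_k$ is $A_j$ for $k_j<k\le k_{j+1}$, and it is $\{v\}$ for $k>k_l$.

Second, the inequality $d(A)+d(A')\ge d(A\setminus A')+d(A'\setminus A)$ gives
\[
d(A_j\setminus\{v\})+d(A_{j+1})\ \ge\ d(A_j\setminus A_{j+1})+d(\{v\})\ \ge\ k_{j+1}+k_l .
\]
Hence $d(A_j\setminus\{v\})-d(A_j)\ge k_l-k_j$. In other words, $v$ has at least $k_l-k_j$ more edges into $A_j$ than out of it.

Now split off $v$ by Lemma~\ref{lem:graphs}(a), and call the resulting multigraph $G'$. Put $\varphi_j=H(\tilde x_v|\tilde x_{A_j\setminus\{v\}})$ and $\varphi_{-1}=0$. This sequence is nondecreasing, and the first fact gives
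\[
I(G)-I(G')=\sum_{j<l}(k_{j+1}-k_j)\varphi_j .
\]
Replacing the pair $va,vb$ with $ab$ lowers $\sum_eh(e)$ by at least $H(\tilde x_v|\tilde x_a,\tilde x_b)$, which is at least $\varphi_j$ if $a,b\in A_j$. By the second fact, at least $(k_l-k_j)/2$ pairs have $a,b\in A_j$. So $\sum_eh(e)$ falls by at least
\[
\frac12\sum_{j<l}(k_l-k_j)(\varphi_j-\varphi_{j-1})\ =\ \frac12\big(I(G)-I(G')\big).
\]
This completes the induction.

For \eqref{eq:entr}, note that $r_e\ge k$ implies $\lambda_e\ge k/\gamma$. The left side is therefore at most $2\gamma\sum_ew_eH(\nabla_ex)$. Edges with $w_e>c$ have zero entropy. For the others, the Gibbs inequality gives $H(\nabla_ex)\le10\log n\,\P(e\in\partial x)+2n^{-10}$. Summing over at most $n^2/2$ edges proves the claim.
\end{proof}

\section{Background results}\label{app:back}

\begin{lemma}[\cite{LT}, Chapters 1 and 3; \cite{BLM}; \cite{Chat}]\label{lem:gaussfacts}
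Let $X$ and $Y$ be centered Gaussian vectors in $\R^p$. Put $\sigma^2=\max_i\var X_i$ and $X_{\max}=\max_iX_i$.
\begin{itemize}
\item[(a)] (Concentration and isoperimetry.) We have $\var X_{\max}\le\sigma^2$ and $\P(X_{\max}>\E X_{\max}+t)\le e^{-t^2/(2\sigma^2)}$ for $t\ge0$. The quantile function of $X_{\max}$, composed with the standard normal distribution function, is $\sigma$-Lipschitz.
\item[(b)] (Slepian.) If $\var X_i=\var Y_i$ and $\E(X_iX_j)\ge\E(Y_iY_j)$ for all $i,j$, then $\P(X_{\max}>t)\le\P(\max_iY_i>t)$ for all $t$.
\item[(c)] (Sudakov--Fernique.) If $\var(X_i-X_j)\le\var(Y_i-Y_j)$ for all $i,j$, then $\E\max_i(X_i+a_i)\le\E\max_i(Y_i+a_i)$ for all $a\in\R^p$.
\item[(d)] (Sudakov.) If $\var(X_i-X_j)\ge\delta^2$ for all $i\ne j$, then $\E X_{\max}\gtrsim\delta\sqrt{\log p}$.
\end{itemize}
\end{lemma}

\begin{lemma}[\cite{BLM}, Chapter 11]\label{lem:var}
Let $X_1,\dots,X_N$ be centered i.i.d.\ vectors whose entries are bounded by $b$ in absolute value, and let $T=\max_j|\sum_iX_{ij}|$. Then $\var T\lesssim N\max_j\var X_{1j}+b\,\E T$.
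\end{lemma}

\begin{lemma}[Harg\'e \cite{Harge}]\label{lem:harge}
Let $X$ be a centered Gaussian vector, and let $Y$ have a log-concave density with respect to the law of $X$. Then $\E\varphi(Y-\E Y)\le\E\varphi(X)$ for every convex function $\varphi$.
\end{lemma}

\begin{lemma}\label{lem:graphs}
(a) (Mader \cite{Mader}.) Let $v$ be a vertex of a connected multigraph with even degrees. The edges at $v$ can be paired so that replacing each pair $va,vb$ with $ab$, and deleting $v$ and any loops, preserves the connectivity of every pair of remaining vertices.

(b) (Nash-Williams and Tutte, fractional form; see \cite{NW}.) If every cut of a weighted graph has value at least $k>0$, then there is a random spanning tree that contains each edge $e$ with probability at most $2w_e/k$.
\end{lemma}

\end{document}
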